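# On a short proof of the iteration bounds for entropy-linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gasnikov, Gasnikova, Nesterov and Chernov bounded the number of fast gradient steps on a regularized dual problem that suffice to solve an entropy-linear programming (ELP) problem to a given accuracy. We give a short self-contained proof of both of their theorems. A single identity controls the objective error and the constraint residual together, so no estimate of the size of the dual iterates has to be derived. The convergence rate of the fast gradient method is proved as well.

**Keywords:** entropy-linear programming, fast gradient method, dual regularization, quadratic penalty.

## 1. Introduction

This note concerns Theorems 1 and 2 of [1]. In that paper the dual of an ELP problem is regularized in the sense of Tikhonov and maximized by Nesterov's fast gradient method (FGM) [2]. A primal point is then computed from the last dual iterate. Theorem 1 states that constraint accuracy $\varepsilon$ is reached in $O(1/\varepsilon)$ steps, up to a logarithm, whatever the size of the dual solution. Theorem 2 improves this when a bound $R$ on the dual iterates is available.

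The proof in [1] treats the objective and the constraints separately. For the constraints it bounds the regularized dual solution, then the distance from the iterates to that solution, and then the iterates themselves. Finally it balances two conditions on the number of steps. The related last-iterate estimates known to us also pass through the size of the dual iterate: see [3], [4, Lemma 2.3] and [5, Theorem 5.2]. The primal-dual methods of [6, 7] remove the logarithm, but they output an average of primal points and their bounds depend on the size of the dual solution.

Our observation is that the separate treatment of the constraints is unnecessary. To estimate the objective, [1, Lemma 3] expands the squared norm of the regularized gradient and keeps only the cross term. One of the discarded terms is the squared constraint residual. If it is kept, both theorems follow from one inequality.

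The individual tools are known. The resulting identity (Lemma 2) is the Fenchel–Young formula for the duality gap of a quadratic penalty; for certificates of this kind see [8]. Passing from a penalized objective to the constraint residual is standard; see [9, Lemma 1] and [5, Theorem 4.1]. The rate in Lemma 3 is Nesterov's. Its proof follows the pattern of [10] and [11, Chapter 10], and the same potential is used in [12, 13]. The contribution here is the shorter route to the theorems of [1]. None of the cited results is assumed in the proofs.

Section 2 gives an example showing why it pays to avoid estimating the iterates. Section 3 states the problem, and Section 4 proves two auxiliary lemmas. Section 5 proves the theorems. Section 6 compares them with the formulas printed in [1], and Section 7 contains final remarks.

## 2. An example with two states

Minimize $x_1\ln x_1+x_2\ln x_2$ over probability vectors with $x_2=0.99$. The dual function is
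$$\varphi(\lambda)=0.99\lambda-\ln(1+e^\lambda).$$
For every $\delta>0$, the maximizer $\lambda_\delta^*$ of $\varphi(\lambda)-\delta\lambda^2/2$ lies in $(0,\ln 99)$.

At $\delta=0$ the FGM, given by (6) below, becomes
$$\lambda_{k+1}-\lambda_k=\lambda_k-\lambda_{k-1}+\varphi'(2\lambda_k-\lambda_{k-1}),\qquad \lambda_{-1}=\lambda_0=0.$$
Since $\varphi'(0)=0.49$ and $\varphi'>-0.01$ everywhere,
$$\lambda_{49}\ge 0.49+0.48+\dots+0.01=12.25>2\ln 99.$$
By continuity, $\lambda_{49}>2\lambda_\delta^*$ for all small $\delta>0$.

Thus momentum can carry the iterates far past the solution, and the intermediate estimate $\|\lambda_k\|\le2\|\lambda_\delta^*\|$ of [1, Lemma 5] can fail for this method. That step can be repaired (see Section 6), but our proof does without it.

## 3. The entropy-linear programming problem

All norms are Euclidean. Let $S$ be the unit simplex in $\mathbb R^n$, $n\ge2$, and let $\xi_1,\dots,\xi_n>0$. Let $A\ne0$ be an $m\times n$ matrix with columns $a_i$ and at most $s$ nonzero entries per row. The problem is
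$$f(x)=\sum_{i=1}^n x_i\ln(x_i/\xi_i)\to\min_{x\in S,\ Ax=b}.\tag{1}$$
We assume that it is feasible and denote its optimal value by $f^*$. Put
$$Z(\lambda)=\sum_{i=1}^n\xi_ie^{\langle a_i,\lambda\rangle},\qquad x_i(\lambda)=\frac{\xi_ie^{\langle a_i,\lambda\rangle}}{Z(\lambda)},\qquad \varphi(\lambda)=\langle\lambda,b\rangle-\ln Z(\lambda).\tag{2}$$
The constants are those of [1], where $\Delta$ is written $\Delta_\varphi$:
$$L=\max_i\|a_i\|^2,\qquad \Delta=\ln\frac{\sum_i\xi_i}{\min_i\xi_i}.$$

**Definition.** *For $\varepsilon_f,\varepsilon>0$, a point $x\in S$ is an $(\varepsilon_f,\varepsilon)$-solution of (1) if $f(x)-f^*\le\varepsilon_f$ and $\|Ax-b\|\le\varepsilon$.*

**Lemma 1.** *For all $x\in S$ and $\lambda\in\mathbb R^m$,*
$$\varphi(\lambda)\le f(x)+\langle\lambda,b-Ax\rangle,\quad\text{with equality for }x=x(\lambda),\tag{3}$$
$$\varphi(0)\le f(x)\le\varphi(0)+\Delta,\tag{4}$$
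$$\nabla\varphi(\lambda)=b-Ax(\lambda),\qquad 0\preceq-\nabla^2\varphi(\lambda)\preceq LI.\tag{5}$$
*In particular, $\varphi(\lambda)\le f^*\le\varphi(0)+\Delta$.*

**Proof.** The right side of (3) minus the left side equals $\sum_ix_i\ln(x_i/x_i(\lambda))$. This is nonnegative by Jensen's inequality and vanishes at $x=x(\lambda)$. Taking $\lambda=0$ gives the lower bound in (4). The upper bound is $f(x)\le-\ln\min_i\xi_i$, which holds because $x_i\le1$.

Differentiating (2) gives the gradient and shows that $-\langle h,\nabla^2\varphi(\lambda)h\rangle$ is the variance of $\langle a_i,h\rangle$ when $i$ has distribution $x(\lambda)$. This variance is at most $\max_i\langle a_i,h\rangle^2\le L\|h\|^2$. For the last assertion, apply (3) and (4) to a solution of (1). ●

By (4), every $x\in S$ satisfies $f(x)-f^*\le\Delta$. We may therefore assume that $\varepsilon_f\le\Delta$.

## 4. Auxiliary results for the regularized dual problem

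For $\delta>0$ put
$$\varphi_\delta(\lambda)=\varphi(\lambda)-\frac\delta2\|\lambda\|^2,\qquad L_\delta=L+\delta,\qquad q=\sqrt{\delta/L_\delta}.$$

**Lemma 2.** *For every $\lambda\in\mathbb R^m$,*
$$f(x(\lambda))-\varphi_\delta(\lambda)+\frac{\|Ax(\lambda)-b\|^2}{2\delta}=\frac{\|\nabla\varphi_\delta(\lambda)\|^2}{2\delta}.$$

**Proof.** Let $r=b-Ax(\lambda)=\nabla\varphi(\lambda)$. By the equality in (3), the left side is
$$-\langle\lambda,r\rangle+\frac\delta2\|\lambda\|^2+\frac{\|r\|^2}{2\delta}=\frac{\|r-\delta\lambda\|^2}{2\delta}.\quad ●$$

Write $u^+=u+\nabla\varphi_\delta(u)/L_\delta$ for the gradient step from $u$. The FGM of [2] is
$$\lambda_{-1}=\lambda_0=0,\qquad u_k=\lambda_k+\frac{1-q}{1+q}(\lambda_k-\lambda_{k-1}),\qquad \lambda_{k+1}=u_k^+.\tag{6}$$

**Lemma 3.** *For all $k\ge0$,*
$$\|\nabla\varphi_\delta(\lambda_k)\|^2\le2L_\delta\Delta(1-q)^k.$$

**Proof.** For a given $u$, consider the quadratic
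$$P(y)=\varphi_\delta(u)+\langle\nabla\varphi_\delta(u),y-u\rangle-\frac{L_\delta}2\|y-u\|^2=P(u^+)-\frac{L_\delta}2\|y-u^+\|^2.$$
Taylor's formula and (5) give $0\le\varphi_\delta(y)-P(y)\le\frac L2\|y-u\|^2$ for all $y$. Using the lower bound at $u^+$ and the upper bound at $y$, we get
$$\varphi_\delta(u^+)-\frac{L_\delta}2\|u^+-y\|^2\ge\varphi_\delta(y)-\frac L2\|u-y\|^2.\tag{7}$$

Fix any $w\in\mathbb R^m$ and put
$$e_k=\lambda_k-w,\qquad z_k=e_k-(1-q)e_{k-1},\qquad E_k=\varphi_\delta(w)-\varphi_\delta(\lambda_k)+\frac{L_\delta}2\|z_k\|^2.$$
For $y=(1-q)\lambda_k+qw$ we have
$$\lambda_{k+1}-y=z_{k+1},\qquad u_k-y=qe_k+\frac{1-q}{1+q}(e_k-e_{k-1})=\frac{z_k+q\,(qe_k)}{1+q}.$$
The $\delta$-strong concavity of $\varphi_\delta$ gives
$$\varphi_\delta(w)-\varphi_\delta(y)\le(1-q)\Big[\varphi_\delta(w)-\varphi_\delta(\lambda_k)-\frac{q\delta}2\|e_k\|^2\Big].$$
The convexity of $\|\cdot\|^2$, with $L=(1-q^2)L_\delta$ and $q^2L_\delta=\delta$, gives
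$$\frac L2\|u_k-y\|^2\le(1-q)\Big[\frac{L_\delta}2\|z_k\|^2+\frac{q\delta}2\|e_k\|^2\Big].$$
The right sides add up to $(1-q)E_k$. By (7) with $u=u_k$, the left sides add up to at least $E_{k+1}$. Since $z_0=-qw$, Lemma 1 gives $E_0=\varphi(w)-\varphi(0)\le\Delta$. Hence, for every $w$ and $k$,
$$\varphi_\delta(w)-\varphi_\delta(\lambda_k)\le E_k\le(1-q)^kE_0\le(1-q)^k\Delta.$$
Now take $w=\lambda_k^+$. By (7) with $u=y=\lambda_k$, the left side is at least $\|\nabla\varphi_\delta(\lambda_k)\|^2/(2L_\delta)$. ●

## 5. Main results

Run method (6) for
$$N\ge N(\delta):=\sqrt{\frac{L_\delta}{\delta}}\,\ln\frac{L_\delta\Delta}{\delta\varepsilon_f}$$
steps, and put $x=x(\lambda_N)$ and $\rho=\|Ax-b\|$. Since $\varphi_\delta\le\varphi$, Lemmas 2 and 3 give
$$f(x)-\varphi(\lambda_N)+\frac{\rho^2}{2\delta}\le\frac{L_\delta\Delta}{\delta}(1-q)^N\le\varepsilon_f.\tag{8}$$

**Theorem 1.** *If $2\delta(\varepsilon_f+\Delta)\le\varepsilon^2$ and $N\ge N(\delta)$, then $x(\lambda_N)$ is an $(\varepsilon_f,\varepsilon)$-solution of (1). In particular, this holds for $\sqrt\delta=\varepsilon/\sqrt{9\Delta}$ and*
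$$N\ge\frac{\sqrt{9L_\delta\Delta}}{\varepsilon}\,\ln\frac{9L_\delta\Delta^2}{\varepsilon_f\varepsilon^2}.\tag{9}$$

**Proof.** Since $\varphi(\lambda_N)\le f^*$, inequality (8) gives $f(x)-f^*+\rho^2/(2\delta)\le\varepsilon_f$. So $f(x)-f^*\le\varepsilon_f$. Also $f(x)-f^*\ge-\Delta$ by (4), so $\rho^2\le2\delta(\varepsilon_f+\Delta)\le\varepsilon^2$. ●

When a bound $R$ on the dual variables is known, $R\varepsilon$ takes the place of $\Delta$ in the condition on $\delta$.

**Theorem 2.** *Suppose that $\|\lambda_N\|\le R$, or that $\varphi$ has a maximizer $\lambda^*$ with $\|\lambda^*\|\le R$. If $2\delta(\varepsilon_f+R\varepsilon)\le\varepsilon^2$ and $N\ge N(\delta)$, then $x(\lambda_N)$ is an $(\varepsilon_f,\varepsilon)$-solution of (1). In particular, this holds for*
$$\sqrt\delta=\frac{\varepsilon}{2\sqrt{\varepsilon_f/2+R\varepsilon}},\qquad N\ge\sqrt{\frac{2L_\delta(\varepsilon_f+2R\varepsilon)}{\varepsilon^2}}\,\ln\frac{2L_\delta\Delta(\varepsilon_f+2R\varepsilon)}{\varepsilon_f\varepsilon^2}.\tag{10}$$
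*The total cost is $O((n+sm)N)$ arithmetic operations.*

**Proof.** As before, (8) gives $f(x)-f^*\le\varepsilon_f$. Let $\mu$ be $\lambda_N$ or $\lambda^*$, according to which hypothesis holds. By (3),
$$\varphi(\lambda_N)\le\varphi(\mu)\le f(x)+R\rho.$$
Hence (8) gives
$$\frac{\rho^2}{\varepsilon_f+R\rho}\le2\delta\le\frac{\varepsilon^2}{\varepsilon_f+R\varepsilon}.$$
The function $t^2/(\varepsilon_f+Rt)$ is strictly increasing for $t\ge0$, so $\rho\le\varepsilon$. Each step uses one product with $A^T$, one with $A$, and $O(n+m)$ further operations, including $n$ exponentials. ●

## 6. Discussion of the main results

The theorems of [1] are stated with the sign $\simeq$, and their derivation replaces $L_\delta$ by $L$. We check that Theorems 1 and 2 contain them.

**The method.** Method (6) is the scheme that [1] takes from [2]. The display (4) of [1] has $\lambda_k$ in two places where that scheme has $u_k$ (the argument of the gradient) and $\lambda_{k+1}$ (the base point of the extrapolation). We read these as misprints, since [1] uses the convergence theorem for Nesterov's scheme.

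**Replacing $L_\delta$ by $L$.** Suppose that $\delta\le L$ and put $t=\sqrt{\delta/L}\le1$. Then $L_\delta\le2L$ and
$$(1-q)^{-1}=1+t^2+t\sqrt{1+t^2}\ge1+t+t^2\ge e^t.$$
So (8), and with it both theorems, also holds for
$$N\ge\sqrt{\frac L\delta}\,\ln\frac{2L\Delta}{\delta\varepsilon_f}.\tag{11}$$

**Theorem 2.** With $\delta$ from (10), the right side of (11) is exactly formula (7) of [1]. The hypothesis in [1] is that $R$ bounds all iterates for all $\delta$, which implies the first of our two alternative hypotheses.

**Theorem 1.** The exact sufficient condition obtained in the proof in [1] is
$$e^{-qN}\le\min\left\{\frac{\delta\varepsilon_f}{2L_\delta\Delta},\ \frac{(\varepsilon-\sqrt{8\Delta\delta})_+^2}{4L_\delta\Delta}\right\}.\tag{12}$$
Whenever $2\delta\Delta<\varepsilon^2$, we may apply Theorem 1 with $\min\{\varepsilon_f,\ \varepsilon^2/(2\delta)-\Delta\}$ in place of $\varepsilon_f$. It then requires only
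$$e^{-qN}\le\min\left\{\frac{\delta\varepsilon_f}{L_\delta\Delta},\ \frac{\varepsilon^2-2\delta\Delta}{2L_\delta\Delta}\right\}.$$
Each entry is at least twice the corresponding entry of (12). Thus Theorem 1 covers every pair $(\delta,N)$ covered by the argument of [1].

Substituting $\delta=\varepsilon^2/(9\Delta)$ into the first entry of (12) puts $18L_\delta\Delta^2/(\varepsilon_f\varepsilon^2)$ under the logarithm. The formula printed in [1] is
$$N\simeq\frac{\sqrt{9L\Delta}}{\varepsilon}\ln K,\qquad K=\frac{9L\Delta}{\varepsilon_f\varepsilon^2},\tag{13}$$
so a factor $2\Delta$ has been dropped under the logarithm there. For this $\delta$ we prove (13) in the approximate sense in which it is stated: the ratio of (9) to (13) tends to 1 as $\varepsilon\to0$.

If $\sqrt\delta$ is doubled, the count (13) suffices literally. Indeed, let $\delta=4\varepsilon^2/(9\Delta)$, and let the tolerances be small enough that $\delta\le L$, $\varepsilon_f\le\Delta/8$ and $\varepsilon_f\varepsilon^2\le18L$. Then $2\delta(\varepsilon_f+\Delta)\le\varepsilon^2$ and $\Delta/2\le K$. The right side of (11) is therefore
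$$\frac{\sqrt{9L\Delta}}{2\varepsilon}\ln\frac{K\Delta}{2}\le\frac{\sqrt{9L\Delta}}{\varepsilon}\ln K.$$

**The size of the iterates.** Taking $w=0$ in the proof of Lemma 3 gives $E_0=0$, so $\varphi_\delta(\lambda_k)\ge\varphi(0)$ and $\|\lambda_k\|^2\le2\Delta/\delta$. The final bound $\|\lambda_k\|\le\sqrt{8\Delta/\delta}$ of [1, Lemma 5] is therefore correct, despite the example in Section 2. We did not use it.

## 7. Concluding remarks

The proof of Theorem 1 uses no maximizer of $\varphi$ or $\varphi_\delta$, no strong duality and no bound on the iterates. The method enters only through Lemma 3. If $2\delta(\varepsilon_f+\Delta)\le\varepsilon^2$, then any $\lambda$ with
$$\|\nabla\varphi_\delta(\lambda)\|^2\le2\delta\varepsilon_f$$
gives an $(\varepsilon_f,\varepsilon)$-solution $x(\lambda)$, however it was found.

The entropy enters the iteration bounds only through Lemma 1, and the Hessian estimate is needed only in the form that $\varphi$ is concave with $L$-Lipschitz gradient. The same proof therefore applies to any continuous strongly convex objective on a compact convex set. In that setting $\Delta$ is the oscillation of the objective, and $L$ is the Lipschitz constant given in [14, Theorem 1].
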